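\documentclass[12pt]{article}
\usepackage{amsthm, amsmath, amssymb, natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\ssection}[1]{\section[#1]{\centering #1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{\bf Posterior Propriety of Bayesian Beta-Binomial-Logit Models under Independent and Dependent Hyper-priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known conditions for posterior propriety of the Beta-Binomial-Logit model assume one dispersion parameter and an independent hyper-prior on the regression coefficients that is flat or proper. We let the dispersion depend on covariates and give necessary and sufficient conditions that hold for every design and every data set. They cover all independent hyper-priors, and a class of dependent hyper-priors that may combine flat, polynomial, exponential and lighter tails. For this class we also find the exact order of every polynomial posterior tail, including its logarithmic factor. The results correct two conditions in the literature, show that the Jeffreys hyper-prior is proper, and answer an open question about posterior tails in binary regression under separation.
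\end{abstract}

\ssection{INTRODUCTION}\label{sec1}

Counts of successes often vary between groups by more than Binomial sampling can explain. The Beta-Binomial model \citep{skellam} attributes the excess to random success probabilities, and the Beta-Binomial-Logit (BBL) model \citep{williams, kahn} regresses their means on covariates. We allow a second regression for the dispersion, as in \citet{martin}. For independent groups $j=1,\ldots,k$ with $n_j\ge1$ trials,
\begin{align}
y_j\mid p_j&\sim \textrm{Bin}(n_j,~p_j),\\
p_j\mid \bb,\bg&\sim \textrm{Beta}(r_jp^E_j,~r_jq^E_j),\qquad q^E_j=1-p^E_j,\\
\eta_j\equiv\log(p^E_j/q^E_j)&=\bs{x}_j^\top\bb,\qquad \rho_j\equiv\log r_j=\bs{z}_j^\top\bg,\label{links}
\end{align}
where $\bs{x}_j\in\R^m$ and $\bs{z}_j\in\R^{m'}$ are known covariates. The usual BBL model has $m'=1$ and $z_j=1$, so that all groups share one value $r=e^{\rho}$. We call it the common-$r$ model.

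Improper hyper-priors are popular for this model \citep{albert, kass, daniels, gelman}, and whether they give a proper posterior depends on the data. The closest earlier work is that of \citet{tak15, tak17}. They study the common-$r$ model with hyper-prior density $f(r)g(\bb)$, where $f$ is proper or proportional to $1/r^{u+1}$ and $g$ is proper or flat. Their conditions involve the number of groups with $0<y_j<n_j$ and the rank of the covariates of those groups.\footnote{Our citations of numbered results, and our corrections, refer to the 2015 preprint. It leaves open the case in which no such group exists and covariates are present. As we recall it, the 2017 journal version treats that case through the existence of a finite logistic maximum likelihood estimate. We could not consult its text, and we claim no novelty for that case.} For binary regression, which is the case $n_j=1$, \citet{chenshao} characterize propriety under a flat prior. Under proper heavy-tailed priors, \citet{ghosh} determine when posterior means exist, and \citet{karakus} determine posterior tails up to a logarithmic factor.

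A small example shows that the rank condition is not the whole answer. Three coins, bent by amounts $-1$, $0$ and $1$, are each tossed twice, and the middle coin shows one Head. Put a flat density on the intercept and the slope, and any proper density on $r$. In the diagram, O marks a proper posterior and X an improper one. The rank condition would put an X in all four corners. Section~\ref{coins} explains the entries.

\begin{center}
\begin{tabular}{c|ccc}
$y_1\backslash y_3$&0&1&2\\\hline
0&O&O&X\\
1&O&O&O\\
2&X&O&O
\end{tabular}
\end{center}

Table~\ref{main} collects our results. Theorem~\ref{indep} treats arbitrary independent hyper-priors. Theorem~\ref{joint}, the main result, gives a finite criterion for a class of joint hyper-priors, including all borderline cases, together with the exact order of the polynomial posterior tails. Theorem~\ref{jeffreys} shows that the Jeffreys hyper-prior belongs to this class and is proper. The starting point is a two-sided estimate of the likelihood that is sharp on the whole parameter space. We combine it with power counting on sectors, a method due to \citet{weinberg} and \citet{hepp}; see also \citet{terrin}. \citet{karakus} apply that method to binary regression.

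Section~\ref{sec2} sets up the posterior of the hyper-parameters. Section~\ref{sec3} states the conditions and compares them with earlier ones, and Section~\ref{sec4} applies them to coin and hospital data. The proofs are in the appendices.

\ssection{INFERENTIAL MODEL}\label{sec2}

Write $\bt=(\bb,\bg)\in\R^d$ with $d=m+m'$, and let $(a)_i=a(a+1)\cdots(a+i-1)$ with $(a)_0=1$. Integrating out the random effects gives the likelihood
\begin{equation}\label{lik}
L(\bt)=\prod_{j=1}^k\binom{n_j}{y_j}\frac{(r_jp^E_j)_{y_j}\,(r_jq^E_j)_{n_j-y_j}}{(r_j)_{n_j}}.
\end{equation}
A hyper-prior is a nonzero $\sigma$-finite Borel measure $\Pi$ on $\R^d$. The unnormalized posterior of the hyper-parameters is
\begin{equation}
Q(d\bt)=L(\bt)\,\Pi(d\bt).
\end{equation}
Given $\bt$ and the data, the $p_j$ are independent with proper distributions $\textrm{Beta}(r_jp^E_j+y_j,~r_jq^E_j+n_j-y_j)$. Since $L>0$, the full posterior is proper exactly when $Q(\R^d)<\infty$.

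We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $B_R(\bt)$ is the closed ball of radius $R$ about $\bt$. The relation $A\asymp A'$ means that $A\le c_1A'$ and $A'\le c_2A$. Constants $c,c',c_1,\ldots$ are positive and may change from line to line. They may depend on the data, the covariates and the hyper-prior, but not on $\bt$ or on the threshold $T$ used below.

\ssection{POSTERIOR PROPRIETY}\label{sec3}

We keep the terms ``interior'' and ``extreme'' of \citet{tak15} and add three convex sets.

\begin{defn}
Let $\sigma_j=I_{\{y_j>0\}}$ and $\tau_j=I_{\{y_j<n_j\}}$. Group $j$ is interior if $\sigma_j\tau_j=1$ and extreme otherwise. The set of interior groups is $W_y$, and its size is $k_y$. The separation cone is
\[
K_y=\{\bs{b}\in\R^m:~\bs{x}_j^\top\bs{b}\ge0\textrm{ whenever }y_j>0,~~\bs{x}_j^\top\bs{b}\le0\textrm{ whenever }y_j<n_j\}.
\]
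We also define the polytopes
\[
Z^\beta_y=\Big\{\sum_{j=1}^kt_j\bs{x}_j:-\sigma_j\le t_j\le\tau_j\Big\},\qquad
Z^\gamma_y=\Big\{\sum_{j\in W_y}t_j\bs{z}_j:0\le t_j\le1\Big\}.
\]
\end{defn}

The equality $K_y=\{0\}$ says that the $\bs{x}_j$ span $\R^m$ and that the data overlap in the sense of \citet{aa}. It can be checked by linear programming.

\subsection{Conditions for posterior propriety}

\begin{table}[t]
\centering
\caption{Necessary and sufficient conditions for posterior propriety. For independent hyper-priors, the condition for $\bb$ and the condition for $\bg$ must both hold. The functions $L_1$ and $L_2$ are defined in \eqref{L12}. Interiors are taken in $\R^m$ and $\R^{m'}$.}\label{main}
\medskip
\begin{tabular}{|l|l|l|}
\hline
&Hyper-prior&Condition\\\hline
Independent: $\bb$&Any measure $G$&$\int L_1\,dG<\infty$\\
&Proper&None\\
&$d\bb$&$K_y=\{0\}$\\
&$\exp(\bs{\lambda}^\top\bb)\,d\bb$&$\bs{\lambda}\in\textrm{int}\,Z^\beta_y$\\\hline
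Independent: $\bg$&Any measure $F$&$\int L_2\,dF<\infty$\\
&Proper&None\\
&$\exp(-\bs{u}^\top\bg)\,d\bg$&$\bs{u}\in\textrm{int}\,Z^\gamma_y$\\
&$dr/r^{u+1}$ (common $r$)&$0<u<k_y$\\\hline
Joint&Polyhedral (Definition~\ref{poly})&(i) and (ii) of Theorem~\ref{joint}\\
&Jeffreys (Theorem~\ref{jeffreys})&None\\\hline
\end{tabular}
\end{table}

The upper and lower likelihood bounds of \citet{tak15} each factor into a function of $r$ and a function of $\bb$, but their ratio is in general unbounded. Our first lemma closes this gap. Define
\begin{equation}\label{L12}
L_1(\bb)=\prod_{j=1}^k(p^E_j)^{\sigma_j}(q^E_j)^{\tau_j},\qquad L_2(\bg)=\prod_{j\in W_y}\frac{r_j}{1+r_j},
\end{equation}
whose product is their upper bound in the common-$r$ model, and
\begin{multline}\label{Phi}
\Phi(\bt)=\sum_{j=1}^k\Big[\sigma_j\eta_j^-+\tau_j\eta_j^++\sigma_j\tau_j\rho_j^-\\
+(y_j-\sigma_j)\min(\eta_j^-,\rho_j^+)+(n_j-y_j-\tau_j)\min(\eta_j^+,\rho_j^+)\Big].
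\end{multline}

\begin{lem}\label{bounds}
For every data set, uniformly in $\bt\in\R^d$,
\begin{equation}\label{sharp}
L(\bt)\asymp L_1(\bb)L_2(\bg)\prod_{j=1}^k\Big(\frac{1+r_jp^E_j}{1+r_j}\Big)^{y_j-\sigma_j}\Big(\frac{1+r_jq^E_j}{1+r_j}\Big)^{n_j-y_j-\tau_j}\asymp e^{-\Phi(\bt)}.
\end{equation}
\end{lem}
\begin{proof}Given in Appendix A.\end{proof}

The product over $j$ in \eqref{sharp} couples $\bb$ and $\bg$. Under independent hyper-priors it has no effect on propriety.

\begin{thm}\label{indep}
Let $\Pi(d\bt)=G(d\bb)F(d\bg)$, where $G$ and $F$ are any nonzero $\sigma$-finite measures. The posterior is proper if and only if $\int L_1\,dG<\infty$ and $\int L_2\,dF<\infty$.
\end{thm}
\begin{proof}Given in Appendix B.\end{proof}

The proof uses only $0<p^E_j<1$ and $r_j>0$, so the theorem also holds for other links in \eqref{links}. For flat and power hyper-priors the two integrals reduce to convex geometry, by an argument familiar from conjugate priors \citep{dy}.

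\begin{corollary}\label{zono}
The integral $\int L_1(\bb)e^{\bs{\lambda}^\top\bb}d\bb$ is finite if and only if $\bs{\lambda}\in\textrm{\rm int}\,Z^\beta_y$. The integral $\int L_2(\bg)e^{-\bs{u}^\top\bg}d\bg$ is finite if and only if $\bs{u}\in\textrm{\rm int}\,Z^\gamma_y$. In particular, the condition for $d\bb$ is $K_y=\{0\}$, and the condition for $dr/r^{u+1}$ in the common-$r$ model is $0<u<k_y$.
\end{corollary}
\begin{proof}Given in Appendix C.\end{proof}

Under a dependent hyper-prior the coupling matters. The exponential rates of the likelihood and the hyper-prior may also cancel along whole cones, and polynomial factors then decide propriety. The next definition describes these cones.

\begin{defn}\label{faces}
A function on $\R^d$ is piecewise linear if it is built from linear forms by finitely many sums, real multiples and maxima. Given finitely many such functions, choose finitely many hyperplanes through the origin, including the coordinate hyperplanes, so that each function is linear on each of the closed chambers that they cut out. A face is a nonzero face of a chamber, possibly the chamber itself. A ray is a face of dimension one.

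For nonnegative piecewise linear $h_1,\ldots,h_N$ and real $a_1,\ldots,a_N$, with $N\ge0$, put
\[
w(\bt)=\prod_{i=1}^N\big(1+h_i(\bt)\big)^{-a_i},\qquad
\kappa(\C)=\sum_{1\le i\le N:~h_i\not\equiv0\textrm{ on }\C}a_i~-~\dim\C.
\]
We call $\kappa(\C)$ the index of the face $\C$.
\end{defn}

Piecewise linear functions are Lipschitz and positively homogeneous. Suitable hyperplanes always exist: whenever a maximum is taken, add the hyperplanes on which two distinct linear pieces agree. In each statement below, any choice that makes all the functions named there linear on the chambers may be used.

\begin{lem}\label{power}
Let $H,\varphi,h_1,\ldots,h_N$ be nonnegative and piecewise linear. Let $Q$ be any Borel measure on $\R^d$ such that, for some $R>0$,
\begin{align}
Q(B_R(\bt))&\ge c\,w(\bt)&&\textrm{whenever }H(\bt)=0,\label{Qlow}\\
Q(B_R(\bt))&\le c_M(1+H(\bt))^{-M}w(\bt)&&\textrm{for all $\bt$ and all }M>0.\label{Qup}
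\end{align}
Call a face critical if $H$ vanishes on it. Then $Q$ is finite if and only if every critical face has positive index.

Suppose that $Q$ is finite, and consider the critical faces on which $\varphi\not\equiv0$. Let $\kappa_\varphi$ be their least index. Let $\mu_\varphi$ be the largest number of them that have index $\kappa_\varphi$ and form a strictly increasing chain. Then
\begin{equation}\label{tail}
Q(\varphi>T)\asymp T^{-\kappa_\varphi}(\log T)^{\mu_\varphi-1}\qquad\textrm{as }T\to\infty.
\end{equation}
If there is no such face, then $Q(\varphi>T)=O(T^{-M})$ for every $M$.
\end{lem}
\begin{proof}Given in Appendix D.\end{proof}

\begin{defn}\label{poly}
A hyper-prior $\Pi$ is polyhedral if there are piecewise linear functions $\Psi$ and $h_0\ge0$, a function $w$ as in Definition~\ref{faces}, and $R>0$ such that
\begin{align}
\Pi(B_R(\bt))&\ge c\,e^{-\Psi(\bt)}w(\bt)&&\textrm{whenever }h_0(\bt)=0,\label{Plow}\\
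\Pi(B_R(\bt))&\le c_M\,e^{-\Psi(\bt)-Mh_0(\bt)}w(\bt)&&\textrm{for all $\bt$ and all }M>0.\label{Pup}
\end{align}
\end{defn}

The function $\Psi$ records exponential rates and need not be convex or nonnegative. The function $w$ records polynomial rates, and $h_0$ is positive where the decay is faster than exponential. It suffices that $\Pi$ have a density that obeys the bound in \eqref{Pup} everywhere and the bound in \eqref{Plow} within distance $R$ of $\{h_0=0\}$. This property of densities is preserved by multiplication. Thus any product of the following factors is polyhedral, and coordinates that appear in no factor are flat.

\begin{center}
\begin{tabular}{ll}
\hline
$dr/r^{u+1}$&$\Psi=u\rho$\\
$dr/(t+r)^{u+1}$, $t>0$&$\Psi=\rho^-+u\rho^+$\\
Gamma with shape $a$ on $r$&$\Psi=-a\rho$, $h_0=\rho^+$\\
Standard logistic or Laplace on $\beta_i$&$\Psi=|\beta_i|$\\
Gaussian on a block $\bt_S$&$h_0=\|\bt_S\|$\\
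Student $t_\nu$ on a block $\bt_S$&$h_1=\|\bt_S\|$, $a_1=\nu+|S|$\\\hline
\end{tabular}
\end{center}

Theorem~\ref{jeffreys} and Section~\ref{coins} give examples in which $\bb$ and $\bg$ are dependent.

\begin{thm}\label{joint}
Let $\Pi$ be polyhedral, and call a face critical if both $h_0$ and $\Phi+\Psi$ vanish on it. For every design and every data set, the posterior is proper if and only if
\begin{itemize}
\item[\emph{(i)}] $\Phi+\Psi\ge0$ on every ray on which $h_0$ vanishes, and
\item[\emph{(ii)}] $\kappa(\C)>0$ for every critical face $\C$.
\end{itemize}
Suppose that these hold. For nonnegative piecewise linear $\varphi$, define $\kappa_\varphi$ and $\mu_\varphi$ from the critical faces as in Lemma~\ref{power}. Then
\[
P(\varphi(\bt)>T\mid\bs{y})\asymp T^{-\kappa_\varphi}(\log T)^{\mu_\varphi-1}\qquad\textrm{as }T\to\infty,
\]
unless $\varphi$ vanishes on every critical face, in which case the tail decays faster than every power.
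\end{thm}
\begin{proof}Given in Appendix E.\end{proof}

When $w=1$ every index is negative, so (ii) forbids critical faces. The criterion then reads
\begin{equation}\label{simple}
\Phi(\bt)+\Psi(\bt)>0\quad\textrm{for every $\bt\ne0$ with }h_0(\bt)=0,
\end{equation}
and it is enough to check this on the rays.

The sample space is finite, and the sum of $Q(\R^d)$ over all data sets is $\Pi(\R^d)$. Hence every improper hyper-prior fails on some data set. \citet{tak15} point out that such failures hinder the evaluation of frequency properties. The Jeffreys rule avoids them. Let $\bs{I}(\bt)$ be the Fisher information of \eqref{lik}, let $\bs{I}_{\gamma\gamma}$ be its $\bg$ block, and put
\[
\Psi_1=\frac12\min_{S}\sum_{j\in S}|\eta_j|,\qquad
\Psi_2=\frac12\min_{S'}\sum_{j\in S'}\big[|\rho_j|+\max(|\eta_j|,\rho_j)\big].
\]
Here $S$ ranges over the sets of $m$ groups whose $\bs{x}_j$ form a basis of $\R^m$. Likewise $S'$ ranges over the sets of $m'$ groups with $n_j\ge2$ whose $\bs{z}_j$ form a basis of $\R^{m'}$.

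\begin{thm}\label{jeffreys}
Suppose that such sets $S$ and $S'$ exist; otherwise $\det\bs{I}\equiv0$. Then
\[
(\det\bs{I})^{1/2}\asymp e^{-\Psi_1-\Psi_2}\qquad\textrm{and}\qquad(\det\bs{I}_{\gamma\gamma})^{1/2}\asymp e^{-\Psi_2}.
\]
The Jeffreys hyper-prior $(\det\bs{I})^{1/2}d\bt$ is proper, and so is its posterior for every data set. The hyper-prior $(\det\bs{I}_{\gamma\gamma})^{1/2}d\bb\,d\bg$ gives a proper posterior if and only if there is no nonzero $\bs{b}\in K_y$ for which $\{\bs{z}_j:n_j\ge2,~\bs{x}_j^\top\bs{b}=0\}$ spans $\R^{m'}$.
\end{thm}
\begin{proof}Given in Appendix F.\end{proof}

\subsection{Posterior propriety in previous studies}

For the hyper-prior $d\bb\,dr/(1+r)^2$ of \citet{albert} and \citet{daniels}, the exact condition is $K_y=\{0\}$. When $k_y\ge1$, Table~1 and Corollary~3.1 of \citet{tak15} require instead that the covariates of the interior groups have rank $m$. That condition is sufficient, because every vector in $K_y$ is orthogonal to those covariates. It is not necessary, because extreme groups can make the likelihood decay in directions that the interior groups leave free.

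For $dr/r^{u+1}$ with $u>0$, their Table~1 requires $k_y\ge u+1$. This agrees with the exact condition $k_y>u$ only when $u$ is an integer. In particular, one interior group suffices for $dr/r^{1.5}$ with a proper $g$, so the condition in Chapter~5 of \citet{gelman} is correct. In the proposed counterexample to it, the integral over $r$ is $\int_0^\infty r^{-1/2}(1+r)^{-1}dr=\pi$. The choice $dr/r$ of \citet{kass} and \citet{kahn} has $u=0$ and always fails, as \citet{tak15} observed.

\citet{cik} prove that the Jeffreys prior is proper in Binomial regression without overdispersion. \citet{berger} prove that the reference prior for the single parameter of a symmetric Dirichlet-multinomial model is proper. Theorem~\ref{jeffreys} treats unknown mean and dispersion together, each with its own covariates.

In binary regression, \citet[Theorems 3.1 and 3.2]{karakus} bound the posterior tail of a linear functional between multiples of $T^{-\kappa}$ and $T^{-\kappa}(\log T)^{m-1}$, with $\kappa$ as below. Their cost of a set of coordinates is the precursor of our index. Their Remark~3.6 relates the logarithm to ties among nested sets and lists the exact order as an open problem. Lemma~\ref{power} solves it under their assumptions, which we now state.

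The likelihood is $\prod_j\Lambda_j(\tilde{\bs{x}}_j^\top\bb)$, where $\tilde{\bs{x}}_j=(2y_j-1)\bs{x}_j$. Each $\Lambda_j:\R\to(0,1]$ is nondecreasing and decays faster than every power at $-\infty$. The coefficients are independent a priori. For $i$ in a set $\mathcal{H}$, the density of $\beta_i$ is $\asymp(1+|\beta_i|)^{-1-\nu_i}$ with $\nu_i>0$. Each remaining density is bounded away from zero on $[-1,1]$ and is at most $c_M(1+|\beta_i|)^{-M}$ for every $M$.

For $S\subseteq\mathcal{H}$, let $K_S=\{\bs{b}\in K_y:b_i=0\textrm{ for }i\notin S\}$. The support of a cone is the set of coordinates that do not vanish identically on it. Given $\bs{\ell}\in\R^m$, call $S$ admissible if $K_S$ has support $S$ and contains a vector $\bs{b}$ with $\bs{\ell}^\top\bs{b}>0$. The cost of $S$ is $\sum_{i\in S}(1+\nu_i)-\dim K_S$.

\begin{corollary}\label{binary}
Suppose that an admissible set exists. Let $\kappa$ be the least cost of an admissible set, and let $\mu$ be the largest number of admissible sets of cost $\kappa$ that form a strictly increasing chain. Then $P(\bs{\ell}^\top\bb>T\mid\bs{y})\asymp T^{-\kappa}(\log T)^{\mu-1}$ as $T\to\infty$.
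\end{corollary}
\begin{proof}Given in Appendix G.\end{proof}

\ssection{EXAMPLES}\label{sec4}

\subsection{Data of bent coins}\label{coins}

The coins of Section~\ref{sec1} have $n_j=2$ and $\eta_j=\beta_1+(j-2)\beta_2$. If $y_2=1$, every $\bs{b}\in K_y$ has $b_1=0$. A second interior coin forces $b_2=0$. So does $y_1=y_3=0$ or $y_1=y_3=2$, because the outer coins then impose opposite signs on $b_2$. For $(y_1,y_3)=(0,2)$ or $(2,0)$, the cone $K_y$ is a half-line. This gives the diagram.

Next keep the intercept flat, give the slope a Student $t_\nu$ density, and use $dr/(1+r)^2$. Then $\Psi=|\rho|$, $h_0=0$, $h_1=|\beta_2|$ and $a_1=\nu+1$. Condition (i) holds, and the critical faces are those in $K_y\times\{0\}$. For $\bs{y}=(0,1,2)$ the only one is a ray of index $\nu$, so the posterior is proper for all $\nu>0$. For $\bs{y}=(0,2,2)$ we have $K_y=\{0\le b_1\le b_2\}$, and the least index is $\nu-1$. The posterior is then proper exactly when $\nu>1$. Thus a Cauchy slope with a flat intercept fails on these data.

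For a dependent hyper-prior, take the common-$r$ model with only an intercept $\eta$. Give the Beta shape parameters $\alpha_1=rp^E$ and $\alpha_2=rq^E$ the density $\alpha_1^{a-1}e^{-\alpha_2}$ with $a>0$. The density of $(\eta,\rho)$ is $\alpha_1^a\alpha_2e^{-\alpha_2}$, which is polyhedral with
\[
\Psi=a(\eta^--\rho)+\eta^+-\rho,\qquad h_0=(\rho-\eta^+)^+,\qquad w=1.
\]
Use the lines $\eta=0$, $\rho=0$ and $\rho=\pm\eta$. Among the rays with $h_0=0$, the function $\Psi$ is positive on all but the ray through $(1,1)$. At that point $\Phi+\Psi=\sum_j(n_j-y_j)-a$. By \eqref{simple}, the posterior is proper exactly when the total number of Tails exceeds $a$. With $a=1$ and a single coin tossed three times, $y_1=1$ gives a proper posterior and $y_1=2$ does not, although both outcomes are interior. By Theorem~\ref{indep}, propriety under an independent hyper-prior on $(\eta,\rho)$ never distinguishes these two outcomes.

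\subsection{Data of five hospitals}

Table~\ref{hosp} shows the cardiac surgery data analyzed by \citet{tak15} and their two hypothetical variants. The covariate is the expected mortality rate (EMR), so $\bs{x}_j=(1,\textrm{EMR}_j)^\top$. They combine $d\bb$ with each of $dr/r^2$, $dr/r^{1.5}$, $dr/(1+r)^2$ and $dr/(1+r)^{1.5}$, and report that all eight posteriors for the hypothetical data are improper.

\begin{table}[h]
\centering
\caption{Patients, expected mortality rates and deaths in five hospitals. In hypothetical data set II, the EMR of hospital 2 is changed to 4.30.}\label{hosp}
\medskip
\begin{tabular}{lccccc}
\hline
Hospital $j$&1&2&3&4&5\\\hline
$n_j$&54&75&93&104&105\\
EMR$_j$ (\%)&4.30&2.21&2.59&4.73&3.28\\
$y_j$, observed&3&4&1&1&1\\
$y_j$, hypothetical I&1&0&0&0&0\\
$y_j$, hypothetical II&1&2&0&0&0\\\hline
\end{tabular}
\end{table}

Seven of the eight are proper. In both data sets, hospital 1 gives $b_1=-4.30\,b_2$ for $\bs{b}\in K_y$. Hospitals 3 and 4 then give $-1.71\,b_2\le0$ and $0.43\,b_2\le0$, so $K_y=\{0\}$. The only failure is $dr/r^2$ on data set I, where $k_y=u=1$.

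For the observed data we can also let the dispersion vary, with $\bs{z}_j=(1,\textrm{EMR}_j-e_0)^\top$. The hyper-prior $e^{-u\gamma_1}d\bb\,d\bg$ puts $dr/r^{u+1}$ on the value of $r$ at the reference rate $e_0$. Since $K_y=\{0\}$, the posterior is proper exactly when $(u,0)\in\textrm{int}\,Z^\gamma_y$. At the median $e_0=3.28$, the centered rates are $1.02$, $-1.07$, $-0.69$, $1.45$ and $0$, and the condition is $0<u<4+0.74/1.45\approx4.51$. Without centering ($e_0=0$), the polytope lies in the closed upper half-plane, and the posterior is improper for every $u$.

\ssection{CONCLUSION}

The BBL likelihood is within constant factors of the exponential of a piecewise linear function. Under independent hyper-priors, propriety therefore splits into two conditions that depend on the counts only through which groups have a success and which have a failure. Under polyhedral hyper-priors the counts themselves can matter, and finitely many faces determine both propriety and the polynomial posterior tails.

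Two questions remain. The number of faces can grow exponentially with $d$, so faster tests of Theorem~\ref{joint} would be useful in large models. Also, the Jeffreys hyper-prior defines a procedure on the entire sample space, and its frequency coverage can now be studied without discarding any data sets.

\section*{APPENDIX A: PROOF OF LEMMA \ref{bounds}}

Fix a group, drop its subscript, and write $p=p^E$ and $q=q^E$. For $a>0$ and $l\ge1$ we have $1+a\le l+a\le l(1+a)$. Hence $(a)_i\asymp a(1+a)^{i-1}$ for each fixed $i\ge1$, uniformly in $a$. The factor of this group in \eqref{lik} is therefore comparable to
\[
\frac{(rp)^\sigma(1+rp)^{y-\sigma}(rq)^\tau(1+rq)^{n-y-\tau}}{r(1+r)^{n-1}}
=p^\sigma q^\tau\Big(\frac r{1+r}\Big)^{\sigma+\tau-1}\Big(\frac{1+rp}{1+r}\Big)^{y-\sigma}\Big(\frac{1+rq}{1+r}\Big)^{n-y-\tau}.
\]
Since $n\ge1$, we have $\sigma+\tau-1=\sigma\tau$. Multiplying over groups proves the first comparison.

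For the second, use $p\asymp e^{-\eta^-}$, $q\asymp e^{-\eta^+}$, $r/(1+r)\asymp e^{-\rho^-}$ and $1/(1+r)\asymp e^{-\rho^+}$, together with
\begin{equation}\label{ratio}
\max\Big(p,\frac1{1+r}\Big)\le\frac{1+rp}{1+r}\le\min\Big(1,~p+\frac1{1+r}\Big).
\end{equation}
These give $(1+rp)/(1+r)\asymp\exp\{-\min(\eta^-,\rho^+)\}$. The same argument applies with $q$ and $\eta^+$ in place of $p$ and $\eta^-$.\qed

\section*{APPENDIX B: PROOF OF THEOREM \ref{indep}}

By \eqref{sharp} and \eqref{ratio}, $L\le cL_1L_2$. This proves sufficiency. The two lower bounds in \eqref{ratio} give
\[
L\ge c\,L_1(\bb)\Big[L_2(\bg)\prod_j(1+r_j)^{-n_j}\Big]
\quad\textrm{and}\quad
L\ge c\,L_2(\bg)\Big[L_1(\bb)\prod_j(p^E_jq^E_j)^{n_j}\Big].
\]
The first bracket is a strictly positive function of $\bg$ alone, so its integral against $F$ lies in $(0,\infty]$. By Tonelli's theorem, $\int L_1\,dG=\infty$ implies $Q(\R^d)=\infty$. The second inequality gives the same conclusion when $\int L_2\,dF=\infty$.\qed

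\section*{APPENDIX C: PROOF OF COROLLARY \ref{zono}}

For a compact convex set $Z$, let $\chi_Z(\bs{b})=\max_{\bs{v}\in Z}\bs{v}^\top\bs{b}$, and consider
\[
\int\exp\{\bs{\lambda}^\top\bs{b}-\chi_Z(\bs{b})\}\,d\bs{b}.
\]
If $\bs{\lambda}\in\textrm{int}\,Z$, the exponent is at most $-c\|\bs{b}\|$, and the integral is finite. Otherwise a supporting or separating hyperplane gives $\bs{b}_0\ne0$ with $\bs{\lambda}^\top\bs{b}_0\ge\chi_Z(\bs{b}_0)$. The exponent is Lipschitz, so it is bounded below within unit distance of the half-line through $\bs{b}_0$. This region has infinite volume, and the integral diverges.

Maximizing over each $t_j$ separately gives
\[
\chi_{Z^\beta_y}(\bb)=\sum_j(\sigma_j\eta_j^-+\tau_j\eta_j^+),\qquad \chi_{Z^\gamma_y}(-\bg)=\sum_{j\in W_y}\rho_j^-.
\]
Thus $L_1\asymp\exp\{-\chi_{Z^\beta_y}(\bb)\}$ and $L_2\asymp\exp\{-\chi_{Z^\gamma_y}(-\bg)\}$, which proves the first two claims. The function $\chi_{Z^\beta_y}$ is nonnegative with zero set $K_y$, so $0\in\textrm{int}\,Z^\beta_y$ exactly when $K_y=\{0\}$. In the common-$r$ model, $dr/r^{u+1}=e^{-u\rho}d\rho$ and $Z^\gamma_y=[0,k_y]$.\qed

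\section*{APPENDIX D: PROOF OF LEMMA \ref{power}}

\emph{Step 1: Sectors.} Fix a vector in the relative interior of each face. A flag is a chain of faces $\C_1\subset\cdots\subset\C_d$ with $\dim\C_l=l$. Every chain of faces extends to a flag. The vectors $\bs{v}_1,\ldots,\bs{v}_d$ chosen for a flag form a basis, because $\bs{v}_l$ is outside the span of $\C_{l-1}$. We call the cone that they generate the sector of the flag.

The finitely many sectors cover $\R^d$. To see this, take a point of a chamber and subtract the largest multiple of the chamber's vector that keeps the point in the chamber. This multiple is finite because the chamber lies in an orthant. The remainder lies in a facet, and we repeat the operation there.

On a sector write $\bt=\sum_lt_l\bs{v}_l$ with $t_l\ge0$. Put $s_l=t_l+\cdots+t_d$ and $s_{d+1}=0$. These are linear coordinates, ranging over $s_1\ge\cdots\ge s_d\ge0$. Let $\psi$ be nonnegative and linear on $\C_d$. Since $\bs{v}_l$ is in the relative interior of $\C_l$, we have $\psi(\bs{v}_l)=0$ exactly when $\psi\equiv0$ on $\C_l$. Let $l(\psi)$ be the first $l$ for which $\psi\not\equiv0$ on $\C_l$, or $d+1$ if there is none. Then
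\begin{equation}\label{order}
\psi(\bt)=\sum_{l\ge l(\psi)}t_l\,\psi(\bs{v}_l)\asymp s_{l(\psi)}.
\end{equation}
With $b_l=\sum_{i:\,l(h_i)=l}a_i$, it follows that
\begin{equation}\label{wsector}
w(\bt)\asymp\prod_{l=1}^d(1+s_l)^{-b_l},\qquad \kappa_l\equiv\kappa(\C_l)=b_1+\cdots+b_l-l.
\end{equation}
Let $D=l(H)-1$. The critical faces of the flag are $\C_1,\ldots,\C_D$, and $H\asymp s_{D+1}$ on the sector.

\medskip\noindent
\emph{Step 2: A model integral.} Let $\omega$ be the measure on $\{s_1\ge\cdots\ge s_D\ge0\}$ with density $\prod_{l\le D}(1+s_l)^{-b_l}$. Write $|\omega|$ for its total mass, with $|\omega|=1$ if $D=0$. The substitution $\log(1+s_l)=\xi_l+\cdots+\xi_D$ has Jacobian $\prod_{l\le D}(1+s_l)$. By \eqref{wsector}, it turns $\omega$ into
\[
\exp(-\kappa_1\xi_1-\cdots-\kappa_D\xi_D)\,d\bs{\xi}\qquad\textrm{on }[0,\infty)^D.
\]
Hence $|\omega|<\infty$ if and only if $\kappa_1,\ldots,\kappa_D$ are all positive. In that case the $\xi_l$ are independent exponential variables under $\omega/|\omega|$.

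Fix $l\le D$. Let $\kappa_*$ be the minimum of $\kappa_l,\ldots,\kappa_D$, and let $\mu_*$ be its multiplicity. Then $\log(1+s_l)=V+V'$, where $V$ is Gamma with shape $\mu_*$ and rate $\kappa_*$, and $V'\ge0$ is independent of $V$ with $E(e^{\kappa_*V'})<\infty$. For $x\ge0$ we have $P(V>x)\asymp(1+x)^{\mu_*-1}e^{-\kappa_*x}$. Therefore $P(V>x-v)\le c(1+x)^{\mu_*-1}e^{-\kappa_*(x-v)}$ for all $v\ge0$. Averaging over $v=V'$ shows that $P(V+V'>x)\asymp P(V>x)$. Consequently
\begin{equation}\label{model}
\omega(s_l>T)\asymp T^{-\kappa_*}(\log T)^{\mu_*-1}\qquad\textrm{as }T\to\infty.
\end{equation}

\medskip\noindent
\emph{Step 3: Averaging over balls.} By \eqref{Qup}, $Q$ is locally finite. For a Borel set $A$ and any radius $R'>0$, Tonelli's theorem gives
\[
\int_AQ(B_{R'}(\bt))\,d\bt=\int\textrm{vol}\big(A\cap B_{R'}(\bt')\big)\,Q(d\bt').
\]
Thus $Q(\R^d)$ is a constant multiple of $\int Q(B_{R'}(\bt))d\bt$. Because $\varphi$ is Lipschitz, for large $T$ we also have
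\begin{equation}\label{avg}
c\int_{\{\varphi>2T\}}Q(B_{R'}(\bt))\,d\bt\le Q(\varphi>T)\le c'\int_{\{\varphi>T/2\}}Q(B_{R'}(\bt))\,d\bt.
\end{equation}

\medskip\noindent
\emph{Step 4: Upper bounds.} Suppose that all critical faces have positive index, and take $R'=R$. On a sector, $s_l\le s_{D+1}$ for $l>D$, so the factors of \eqref{wsector} with $l>D$ are bounded by a fixed power of $1+s_{D+1}$. Since $M$ is arbitrary in \eqref{Qup},
\[
Q(B_R(\bt))\le c_M(1+s_{D+1})^{-M}\prod_{l\le D}(1+s_l)^{-b_l}\qquad\textrm{for every }M.
\]
Drop the constraint $s_D\ge s_{D+1}$. For large $M$ the integral over $s_{D+1}\ge\cdots\ge s_d\ge0$ is finite, so the sector contributes at most $c|\omega|<\infty$. Hence $Q$ is finite.

Now consider the contribution of the sector to the right side of \eqref{avg}. If $l(\varphi)=d+1$, it is zero. If $D<l(\varphi)\le d$, then \eqref{order} restricts the integral to $s_{D+1}>cT$, and the contribution is smaller than every power of $T$. If $l(\varphi)\le D$, the contribution is at most $c'\omega(s_{l(\varphi)}>cT)$. In this last case $\C_{l(\varphi)},\ldots,\C_D$ form a chain of critical faces on which $\varphi\not\equiv0$. So in \eqref{model} either $\kappa_*>\kappa_\varphi$, or $\kappa_*=\kappa_\varphi$ and $\mu_*\le\mu_\varphi$. Summing over sectors proves the upper bound in \eqref{tail} and the final assertion of the lemma.

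\medskip\noindent
\emph{Step 5: Lower bounds.} Take a flag with $D\ge1$. Restrict its sector to $t_l\le1$ for $l>D$, and put
\[
\bt'=\sum_{l\le D}t_l\bs{v}_l,\qquad s_l'=t_l+\cdots+t_D,\qquad R'=R+\sum_l\|\bs{v}_l\|.
\]
Then $H(\bt')=0$ and $B_R(\bt')\subseteq B_{R'}(\bt)$. By \eqref{Qlow} and \eqref{wsector},
\[
Q(B_{R'}(\bt))\ge c\prod_{l\le D}(1+s_l')^{-b_l}.
\]
Integrating in the linear coordinates $(s_1',\ldots,s_D',t_{D+1},\ldots,t_d)$ gives $Q(\R^d)\ge c|\omega|$. If some critical face has index at most zero, choose a flag through it. Step 2 then shows that $Q$ is infinite.

If $Q$ is finite, choose a flag through a chain that realizes $\mu_\varphi$. Then $l(\varphi)\le D$ and $\varphi(\bt)\ge\varphi(\bt')\ge cs'_{l(\varphi)}$. The left side of \eqref{avg} gives $Q(\varphi>T)\ge c\,\omega(s_{l(\varphi)}>c'T)$. For this flag $\kappa_*=\kappa_\varphi$ and $\mu_*=\mu_\varphi$, so \eqref{model} proves the lower bound in \eqref{tail}.\qed

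\section*{APPENDIX E: PROOF OF THEOREM \ref{joint}}

The function $\Phi$ is Lipschitz, so Lemma~\ref{bounds} gives
\begin{equation}\label{QP}
Q(B_R(\bt))\asymp e^{-\Phi(\bt)}\,\Pi(B_R(\bt)).
\end{equation}
Suppose that (i) fails, so that $h_0(\bs{v})=0$ and $(\Phi+\Psi)(\bs{v})=-\epsilon<0$ for some $\bs{v}$. By \eqref{Plow} and \eqref{QP}, $Q(B_R(t\bs{v}))\ge ce^{\epsilon t}w(t\bs{v})$. This tends to infinity with $t$, because $w$ decays at most polynomially. The posterior is therefore improper.

Suppose that (i) holds. There are finitely many rays, so some $M_0>0$ makes $\Phi+\Psi+M_0h_0$ nonnegative on all of them. This function is linear on each chamber, and each chamber is generated by its rays. It is therefore nonnegative on $\R^d$. Put
\[
H=(\Phi+\Psi+M_0h_0)+h_0.
\]
Then $H\ge0$, and $H$ vanishes exactly where both $h_0$ and $\Phi+\Psi$ vanish. So the critical faces of the theorem are those of Lemma~\ref{power} for this $H$. Inequality \eqref{Qlow} follows from \eqref{Plow} and \eqref{QP}. Taking $M=M_0+1$ in \eqref{Pup} gives $Q(B_R(\bt))\le ce^{-H(\bt)}w(\bt)$, which implies \eqref{Qup}. Lemma~\ref{power} now shows that propriety is equivalent to (ii), and it gives the stated tails.\qed

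\section*{APPENDIX F: PROOF OF THEOREM \ref{jeffreys}}

Consider one group, with the notation of Appendix A, and reveal its $n$ trials one at a time. If $Y$ of the first $i$ trials are successes, the next succeeds with probability $\hat p=(rp+Y)/(r+i)$. Its derivatives are
\[
\frac{\partial\hat p}{\partial\eta}=\frac{rpq}{r+i},\qquad\frac{\partial\hat p}{\partial\rho}=\frac{r(ip-Y)}{(r+i)^2}.
\]
The total count is sufficient for the sequence, and the successive conditional scores are martingale differences. So the information for $(\eta,\rho)$, as a quadratic form, is $J=\sum_{i=0}^{n-1}J_i$, where
\begin{equation}\label{Ji}
J_i(a,b)=E\left[\frac{r^2\{apq+b(ip-Y)/(r+i)\}^2}{(rp+Y)(rq+i-Y)}\right].
\end{equation}
It follows that $J_0(a,b)=pq\,a^2$, that $J_i(1,0)\le pq$ for all $i$, and that
\[
U\equiv J_1(0,1)=\frac{rpq}{(1+r)^2}\Big(\frac1{1+rp}+\frac1{1+rq}\Big)=\frac{r(r+2)pq}{(1+r)^2(1+rp)(1+rq)}.
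\]

We next bound $J_i(0,1)$ for $i\ge2$. The events $Y=0$ and $Y=i$ have probabilities at most $q$ and $p$. On each of them, the integrand in \eqref{Ji} is at most $i^2$ times the corresponding value for $i=1$. Together they contribute at most $i^2U$. On the event $0<Y<i$, some trial differs from the first, so this event has probability at most $2(i-1)rpq/(1+r)\le2ipq$. There the integrand is at most $i^2r^2/\{(1+r)^2(1+rp)(1+rq)\}$, so the contribution is at most $2i^3U$. Hence $J_i(0,1)\le3i^3U$, and
\[
J(a,b)\le2J(a,0)+2J(0,b)\le c\,(pq\,a^2+Ub^2).
\]
Conversely, $pq\,a^2=J_0(a,b)\le J(a,b)$, and for $n\ge2$,
\[
Ub^2=J_1(0,b)\le2J_1(a,b)+2J_1(a,0)\le2J_1(a,b)+2J_0(a,b)\le2J(a,b).
\]
Thus $J(a,b)\asymp pq\,a^2+Ub^2$ when $n\ge2$, while $J(a,b)=pq\,a^2$ when $n=1$.

Summing over groups shows that, in the positive semidefinite order, $\bs{I}(\bt)$ lies between two constant multiples of the block diagonal matrix with blocks
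\[
\sum_jp^E_jq^E_j\,\bs{x}_j\bs{x}_j^\top\qquad\textrm{and}\qquad\sum_{j:\,n_j\ge2}U_j\,\bs{z}_j\bs{z}_j^\top.
\]
This comparison passes to diagonal blocks and to determinants. As in \citet{il}, we expand the determinants by the Cauchy--Binet formula. The first is comparable to $\max_S\prod_{j\in S}p^E_jq^E_j$ and the second to $\max_{S'}\prod_{j\in S'}U_j$. Each is zero if no set of the required kind exists. Now $pq\asymp e^{-|\eta|}$ and $r/(1+r)^2\asymp e^{-|\rho|}$, and
\[
\frac1{1+rp}+\frac1{1+rq}\asymp\frac1{1+r\min(p,q)}\asymp e^{-(\rho-|\eta|)^+}.
\]
Therefore $U\asymp\exp\{-|\rho|-\max(|\eta|,\rho)\}$, and the two stated comparisons follow.

If $\Psi_1=0$ then $\bb=0$, and if $\Psi_2=0$ then $\bg=0$. By continuity and homogeneity, $\Psi_1+\Psi_2\ge c\|\bt\|$. So the Jeffreys hyper-prior is proper.

The second hyper-prior is polyhedral with $\Psi=\Psi_2$, $h_0=0$ and $w=1$. Both $\Phi$ and $\Psi_2$ are nonnegative, so by \eqref{simple} the posterior is proper exactly when their only common zero is the origin. We have $\Psi_2(\bs{b},\bg)=0$ if and only if $\bg=0$ and some $S'$ has $\bs{x}_j^\top\bs{b}=0$ for all $j\in S'$. By \eqref{Phi}, $\Phi(\bs{b},0)=0$ if and only if $\bs{b}\in K_y$. This is the stated condition.\qed

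\section*{APPENDIX G: PROOF OF COROLLARY \ref{binary}}

Apply Lemma~\ref{power} to the unnormalized posterior on $\R^m$, with $R=1$, $\varphi=(\bs{\ell}^\top\bb)^+$, and
\[
H=\sum_j(\tilde{\bs{x}}_j^\top\bb)^-+\sum_{i\notin\mathcal{H}}|\beta_i|,\qquad h_i=|\beta_i|,\quad a_i=1+\nu_i\quad(i\in\mathcal{H}).
\]
The posterior density is at most $c_M(1+H)^{-M}w$. Both $1+H$ and $w$ change by bounded factors on a unit ball, so \eqref{Qup} holds. On a unit ball whose center has $H=0$, each $\Lambda_j(\tilde{\bs{x}}_j^\top\bb)$ and each prior density with $i\notin\mathcal{H}$ is bounded below by a positive constant. So \eqref{Qlow} holds. It remains to show that $\kappa_\varphi=\kappa$ and $\mu_\varphi=\mu$.

Let $\C$ be a critical face on which $\varphi\not\equiv0$, and let $S$ be its support. Then $\C\subseteq K_S$. Hence $S$ is admissible and its cost is at most $\kappa(\C)$, which gives $\kappa_\varphi\ge\kappa$. Along a strictly increasing chain of such faces of index $\kappa$, the dimensions increase while the index stays fixed. The supports must therefore increase strictly, and each has cost $\kappa$. Such a chain has at most $\mu$ members.

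Conversely, let $S_1\subsetneq\cdots\subsetneq S_\mu$ be admissible sets of cost $\kappa$. Each $K_{S_i}$ is convex and is a finite union of faces. It is therefore the union of the faces of dimension $\dim K_{S_i}$ that it contains, because that union is closed and dense in it. Choose such a face $\C_1\subseteq K_{S_1}$ containing a point with $\varphi>0$. Given $\C_i$, choose such a face $\C_{i+1}\subseteq K_{S_{i+1}}$ containing a relative interior point of $\C_i$. Then $\C_i\subseteq\C_{i+1}$. Each $\C_i$ has the same span as $K_{S_i}$, so it has support $S_i$ and index $\kappa$. These faces are critical and distinct, and $\varphi\not\equiv0$ on each. Thus $\kappa_\varphi=\kappa$ and $\mu_\varphi=\mu$.\qed

\end{document}
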